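# The unavoidable shapes in learning unions of pattern languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does any natural learning task force an algorithm to abandon a correct conjecture and later return to it? We show that learning unions of two pattern languages does, and we determine exactly which sequences of returns it forces. Fix $k\ge2$ and a finite alphabet with at least two letters, and consider learners that identify the unions of $k$ pattern languages by conjecturing at most $k$ patterns. A finite sequence of returns occurs for every such learner if and only if it contains no alternation $A,B,A,B$. Thus arbitrarily many U-shapes are necessary, as are returns to overgeneralizing conjectures, while inverted U's can be avoided. The necessity extends to randomized learners receiving random examples: on suitable distributions, their probability of being correct swings between almost 1 and almost 0 any prescribed number of times. We also answer three questions of Carlucci, Jain, Kinber and Stephan on vacillatory and consistent learning.

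## 1 Introduction

Children sometimes acquire a skill, lose it and acquire it again. The best known case is the English past tense [19,24]. Such behaviour is called *U-shaped*. A line of work surveyed in [8] asks whether it is necessary in Gold's model of learning in the limit [14].

Baliga, Case, Merkle, Stephan and Wiehagen [4] proved that explanatory learners never need U-shapes, although they cannot always be *decisive*, that is, avoid all returns to abandoned conjectures. U-shapes are necessary for behaviourally correct learning [13] and for vacillatory learning [9]. Carlucci, Jain, Kinber and Stephan [10] examined four further kinds of return. They found that explanatory learners need returns to wrong conjectures, but can do without inverted U's and without returns to overinclusive or overgeneralizing conjectures.

These results say little about concrete learning tasks. The necessity proofs use classes built for the purpose by diagonalization or self-reference. The avoidance proofs let the learner conjecture arbitrary programs, including programs that spoil their own output on discovering that the learner would abandon them. Prescribing the form of the conjectures is known to affect non U-shaped learning [15]. But we know of no class, studied for its own sake, that has been shown to require U-shapes.

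We consider the unions of at most $k$ of Angluin's pattern languages [1]. Shinohara [23] proved this class learnable for $k=2$, and Wright [25] for every $k$. The learner is asked to conjecture a set of at most $k$ patterns. We describe its behaviour by *shapes*. For example, $aba$ is the U-shape, and $abab$ is an inverted U followed by success. For every $k\ge2$ we prove the following.

(a) Every learner shows every shape that has no subsequence of the form $abab$.

(b) One consistent learner shows no other shapes.

(c) The shapes in (a) can be forced with probability arbitrarily close to 1, even when the learner is randomized and the examples are drawn independently.

So, among the six kinds of return studied in [4,10], five are necessary for this one task. Three of these five are never necessary for explanatory learners that may conjecture arbitrary programs. Some restriction on conjectures is therefore essential to our result.

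Part (c) gives U-shaped *learning curves*, in which the probability of success is plotted against the number of examples. The cause is computational, since a noncomputable learner for the same task has only nondecreasing curves. In classification, by contrast, every learning algorithm can be efficiently converted into one with a monotone curve [6].

Sections 2 and 3 give the definitions. Section 4 constructs unions of pattern languages that have many descriptions, all of them under our control. It builds on the undecidability of inclusion for pattern languages [16,12,7]. Section 5 proves (a)–(c), in Theorems 13–15.

Sections 6 and 7 return to arbitrary programs and answer the three questions that end [10]. Vacillatory learners that never return to overgeneralizing conjectures can be replaced by non U-shaped behaviourally correct learners (Theorem 19). Consistency restricts behaviourally correct learners that are decisive, and also those that are decisive on wrong conjectures (Corollary 23). Section 8 lists open problems.

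## 2 Notation and Preliminaries

We mostly follow [10]. The natural numbers are denoted by $\mathcal N$, and $\langle\cdot,\cdot\rangle$ is a computable pairing function. We fix an acceptable programming system $\varphi$. The domain of $\varphi_i$ is $W_i$, and $W_{i,t}$ is the finite part of it enumerated in $t$ steps. We call $i$ a *grammar* for $W_i$. Words and finite sets are coded as numbers where necessary. The symbol $\subset$ denotes proper inclusion.

A *text* for a language $L$ is an infinite sequence $T$ that lists exactly the elements of $L$, possibly with repetitions and pauses $\#$. Its initial part of length $n$ is $T[n]$. The set of data in a finite or infinite sequence $\sigma$ is $\mathrm{content}(\sigma)$. A *learner* is a computable map from finite sequences to conjectures. Learners are total, except in Section 7.

**Definition 1** (see [10,14]). A learner $\mathbf M$ **TxtBc**-*identifies* a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, almost all its conjectures generate $L$. It $\mathbf{TxtFex}_*$-*identifies* $\mathcal L$ if, in addition, it makes only finitely many different conjectures on each such text. It **TxtEx**-*identifies* $\mathcal L$ if, in addition, its conjectures on each such text are eventually constant.

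Fix a finite alphabet $\Sigma$ containing $0$ and $1$. For a letter $b$, a *$b$-run* of a word is a maximal block of consecutive letters $b$.

**Definition 2** [1,23,25]. (a) A *pattern* is a nonempty string of letters and variables. A *substitution* replaces each variable by a nonempty word, the same at all occurrences. The language $L(\pi)$ consists of the words obtained from $\pi$ by substitutions.

(b) For a finite set $H$ of patterns, $L(H)=\bigcup_{\pi\in H}L(\pi)$. We put $\mathrm{PAT}_k=\{L(H)\mid \mathrm{card}(H)\le k\}$.

(c) A *$k$-pattern learner* is a learner whose conjectures are sets of at most $k$ patterns.

We identify patterns that differ only in the names of their variables. Membership in $L(H)$ is decidable uniformly in $H$. The next two lemmas are known, and we include their short proofs.

**Lemma 3** [1]. *Let $|\pi|=|\rho|$. If all shortest words of $L(\pi)$ belong to $L(\rho)$, then $L(\pi)\subseteq L(\rho)$. If the two languages have the same shortest words, then $\pi=\rho$.*

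**Proof.** Substitute $0$ and $1$ for the variables of $\pi$ in all ways. This shows that where $\rho$ has a letter, $\pi$ has the same letter, and where $\rho$ has two equal variables, $\pi$ has two equal symbols. Both statements follow. ∎

**Lemma 4** (see [21,25]). *Every $L\in\mathrm{PAT}_k$ has a finite subset $C$ such that every member of $\mathrm{PAT}_k$ containing $C$ contains $L$.*

**Proof.** Otherwise there are sets $H_n$ of at most $k$ patterns such that $L(H_n)$ contains all words of $L$ of length at most $n$, but not all of $L$. Choose a maximal set $Q$ of patterns that is contained in infinitely many $H_n$, and a word $w\in L-L(Q)$. Almost all $H_n$ generate $w$, and only finitely many patterns do so. One of these patterns can thus be added to $Q$, a contradiction. ∎

## 3 Shapes and related criteria of learning

A learner *returns* to a language $A$ on a text if it conjectures $A$, later a different language, and later $A$ again. We first recall the restrictions on returns considered in [4,10].

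**Definition 5.** On a text for $L$, a learner is

(a) *decisive* (**Dec**) if it returns to no language;

(b) *non U-shaped* (**NUSh**) if it does not return to $L$;

(c) *decisive on wrong conjectures* (**WrD**) if it returns to no $A\ne L$;

(d) *decisive on overinclusive conjectures* (**OID**) if it returns to no $A\not\subseteq L$;

(e) *decisive on overgeneralizing conjectures* (**OGD**) if it returns to no $A\supset L$;

(f) *non inverted-U-shaped* if it does not conjecture $A,L,A$ in this order for any $A\neq L$.

A learner is *consistent* (**Cons**) if each conjecture contains the data on which it is made. Restrictions are imposed on the texts for the class being learned. For instance, **ConsDecBc** consists of the classes that have a consistent, decisive **TxtBc**-learner conjecturing grammars.

The next definition allows arbitrary combinations of returns.

**Definition 6.** (a) A *shape* is a nonempty string $a_1\dots a_n$ of abstract symbols in which adjacent symbols differ.

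(b) $\mathbf M$ *shows* this shape on $T$ if there are times $t_1<\dots<t_n$ and pairwise distinct languages $L_a$, one for each symbol $a$, such that $\mathbf M(T[t_i])$ generates $L_{a_i}$ for all $i$, and $L_{a_n}=\mathrm{content}(T)$.

(c) A shape is *noncrossing* if it has no subsequence $abab$ with $a\ne b$.

For a successful learner, a U-shape is $aba$, an inverted U is $abab$, and a return to a wrong conjecture is $abab$ or $abac$.

Finally we define learning from random examples, in the manner of [3]. A *randomized* learner may toss coins and halts with probability 1 on every input. A *$P$-random text* is a sequence of independent draws from a distribution $P$ on $\Sigma^+$.

**Definition 7.** The *learning curve* of $\mathbf M$ on $P$ maps $t$ to the probability that $\mathbf M(T[t])$ generates the support of $P$, where $T$ is a $P$-random text. $\mathbf M$ *identifies $\mathcal L$ in probability* if this curve tends to 1 whenever the support of $P$ belongs to $\mathcal L$.

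A $P$-random text is almost surely a text for the support of $P$. Hence **TxtBc**-identification implies identification in probability.

## 4 Unions with Prescribed Descriptions

Fix $k\ge2$ and $m\ge2$. We construct $m$ descriptions of one language, such that a program can remove a single word from any chosen proper subset of them by halting. The main difficulty is to ensure that there are no other descriptions for a learner to use.

The descriptions will differ in one pattern. For $1\le j\le m$ let
$$f_j=10^j1,\qquad p_j=x\,f_j\,y,$$
where $x$ and $y$ are variables. Put
$$s=0f_1f_2\cdots f_m0,\qquad \ell=|s|,\qquad B=(\ell+3)^2.$$
Among the nonempty words of length at most $B$, let $F_1$ consist of those in every $L(p_j)$ and $F_0$ of those in no $L(p_j)$. Every word of length at most $B$ with the factor $s$ belongs to $F_1$.

**Lemma 8.** *If a pattern $r$ generates all of $F_1$ and no word of $F_0$, then $r=p_j$ for some $j$.*

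**Proof.** Since $s\in L(r)$, we have $|r|\le\ell$. Substitute $0^{m+1}$ for every variable. The result has length at most $B$ and is not in $F_0$, so it has some factor $f_j$. As $j\le m$, this factor does not overlap the image of a variable. Hence $r=\alpha f_j\beta$.

For $a,a'\in\{0,1\}$, the word consisting of $a$, then $f_1,\dots,f_m$ in any order, then $a'$ belongs to $F_1$. It contains $f_j$ exactly once. Placing $f_j$ first shows that $\alpha$ can be mapped both to $0$ and to $1$, so $\alpha$ is a single variable. Placing $f_j$ last shows the same for $\beta$. The two variables differ, because their images have different lengths when $f_j$ comes first. ∎

Next we encode computations. Describing incorrect computations by patterns is the method of [16,12,7]. The arithmetic coding of machines goes back to Minsky [20] and Conway [11].

Let $A_e$ be the collection of nonempty sets $J\subset\{1,\dots,m\}$ for which $\varphi_e(J)$ is defined.

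**Lemma 9.** *From $e$ one can compute a finite set $\Gamma$ of patterns such that*
$$\Sigma^+-L(\Gamma)=F_0\cup F_1\cup\{w_J\mid J\in A_e\}.$$
*For $J\in A_e$, the word $w_J$ can be computed from $e$ and $J$, has no factor $11$, and is longer than both $B$ and $\varphi_e(J)$. Moreover, $w_J\in L(p_j)$ if and only if $j\notin J$.*

**Proof.** Take a deterministic register machine for $\varphi_e$. Its instructions increment a register, or test a register and decrement it if it is positive. Assign distinct primes greater than $B$ to its states and registers, and let $d$ be their product. Code a configuration by the prime of its state times the register primes raised to the contents of their registers.

A number divisible by exactly one state prime is *final* if that state is the halting state, and *active* otherwise. These properties depend only on the residue modulo $d$. The numbers $1,\dots,m$ have neither property. One step of the machine multiplies an active number with residue $r$ by a fraction that depends only on $r$, and whose denominator divides both $d$ and $r$. Thus the step function has the form
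$$g(du+r)=\alpha_ru+\beta_r$$
with computable integers $\alpha_r\ge1$ and $\beta_r\ge0$.

Write $[n_1,\dots,n_t]$ for the word $010^{n_1}10^{n_2}1\cdots0^{n_t}1$. The *gaps* of a binary word are the numbers of zeros between successive ones. For nonempty $J\subset\{1,\dots,m\}$, let $n_J$ code the initial configuration on input $J$. Let $j_1<\dots<j_t$ be the elements of $\{1,\dots,m\}-J$, and put $u_J=[j_1,\dots,j_t,n_J]$. For $J\in A_e$ put
$$w_J=[j_1,\dots,j_t,n_J,g(n_J),g(g(n_J)),\dots],$$
ending with the final configuration. This word has the stated properties. Its gaps are pairwise distinct, since a halting computation repeats no configuration.

The words $w_J$ are exactly the words with none of the following errors.

1. The word contains a letter other than $0,1$, or does not end in $1$, or begins with no $u_J$.
2. An active gap $n$ is followed by a gap other than $g(n)$.
3. The last gap is active.
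4. A final gap is not the last gap.

For the moment, allow variables to be replaced by the empty word. The words with error 1 clearly form a finite union of pattern languages. For each active residue $r$, add the patterns
$$\begin{array}{ll}
z\,1x^d0^r1\,x^{\alpha_r}0^{\beta_r+1}\,z', &\\
z\,1x^d0^r1\,x^{\alpha_r}0^c1\,z' & (0\le c<\beta_r),\\
z\,1x^dy^d0^{d+r}1\,x^{\alpha_r}0^c1\,z' & (0\le c<\alpha_r),\\
z\,1x^d0^r1.&
\end{array}$$
For each final residue $r$ and each $a\in\Sigma$, add $z\,1x^d0^r1\,a\,z'$.

With $x$ and $y$ ranging over $0^*$, these patterns describe errors 2–4. In particular, the first three lines cover a gap $du+r$ followed by a gap $n'$ in the respective cases
$$n'>\alpha_ru+\beta_r,\qquad \alpha_ru\le n'<\alpha_ru+\beta_r,\qquad n'<\alpha_ru.$$
So every word with an error is generated.

No $w_J$ is generated. Indeed, the cube of a binary word containing $1$ has two equal gaps. Since $d\ge3$, a match with $w_J$ would map $x$ and $y$ into $0^*$, and would therefore exhibit an error.

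To return to nonempty substitutions, replace each pattern by all nonempty patterns obtained by deleting a subset of its variables. It remains to remove $F_0\cup F_1$. A pattern with a variable $x$ may be replaced by the patterns obtained through $x\mapsto a$, for $a\in\Sigma$, and $x\mapsto xx'$, for a new variable $x'$. This preserves the union. Repeat it until every pattern with a variable is longer than $B$. Then delete the variable-free patterns that lie in $F_0\cup F_1$. ∎

We now combine $\Gamma$ into one pattern. Constructions that achieve part (a) of the next lemma are central to [16,12,7]. Part (b) is the additional property needed to control a learner's conjectures.

**Lemma 10.** *From $\Gamma$ one can compute words $U,V$ and a pattern $q$, with $|q|>k$, such that:*

(a) *For $w\in\Sigma^+$, we have $UwV\in L(q)$ if and only if $w\in L(\Gamma)$.*

(b) *If $r$ is a pattern with $UsV\in L(r)\subseteq L(q)\cup U\Sigma^+V$, then $r=Ur'V$ for some pattern $r'$.*

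**Proof.** Let $\Gamma=\{\gamma_1,\dots,\gamma_n\}$, with disjoint sets of variables. Choose $c_i\in L(\gamma_i)$, and put $K=B+k+2+\max_i|c_i|$. Let $\diamond,\bullet,\star$ denote the *markers*
$$0\,1^{5tK}0^{5tK}\,1\qquad\text{for } t=1,2,3,$$
respectively. The *core* of a marker is what remains when its first and last letters are removed. Using new variables $x_i,y_i,y,z$, define
$$\begin{aligned}
D&=0\diamond c_1\diamond c_2\diamond\cdots\diamond c_n\diamond0,\\
\hat\gamma_i&=x_i\diamond\gamma_i\diamond y_i,\\
q&=y\bullet\hat\gamma_1\bullet\hat\gamma_2\bullet\cdots\bullet\hat\gamma_n\bullet z\star y\bullet z,\\
U&=0\,(\bullet D)^{n-1}\bullet0\,\diamond,\\
V&=\diamond\,0\bullet(D\bullet)^{n-1}\,0\star0\,(\bullet D)^{n-1}\bullet0.
\end{aligned}$$
Every $\hat\gamma_j$ generates $D$. If $w\in L(\gamma_i)$, we obtain $UwV$ from $q$ by mapping $\hat\gamma_i$ to $0\diamond w\diamond0$, every other $\hat\gamma_j$ to $D$, and
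$$y\mapsto0(\bullet D)^{n-i},\qquad z\mapsto(D\bullet)^{i-1}0.$$

We prove the converse in a stronger form. For $b\in\{0,1\}$, a *$b$-padding* of a word inserts $bsb$ at some places, at most once at each place and never between two letters $b$.

**Claim 11.** *Suppose $w\in\Sigma^+$ has no $b$-run longer than $B$, and a $b$-padding $W$ of $UwV$ belongs to $L(q)$. Then the central factor $1w0$, together with the insertions inside it and at its ends, becomes $1w'0$ for some $w'\in L(\Gamma)$.*

**Proof.** Padding splits no $b$-run, lengthens each by at most $2K$, and creates new ones only of length at most $K$. So in $W$, the $b$-run from the core of a marker of type $t$ has length between $5tK$ and $(5t+2)K$. All other $b$-runs have length at most $3K$.

Let $h(q)=W$. The $b$-run in the core of a marker of $q$ is flanked by the other binary letter. It must therefore coincide with the $b$-run of a marker of the same type in $UwV$, and that run has not been lengthened. We call the two markers *matched*. In particular, the markers $\star$ are matched.

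Let $\nu(u)$ count the $b$-runs of $u$ that are longer than $8K$. Cut $W$ into pieces by removing the markers $\bullet$ and $\star$ of $q$. A $b$-run outside the removed cores meets at most one piece and loses at most two letters. We can therefore count long runs piece by piece. To the right and to the left of $\star$ this gives
$$\nu(h(y))+\nu(h(z))+1=n,$$
$$\nu(h(y))+\nu(h(z))+(n+1)+\sum_i\nu(h(\hat\gamma_i))=2n.$$
Hence $\nu(h(\hat\gamma_i))=0$ for all $i$. So the first $n+1$ markers $\bullet$ of $q$ are matched with consecutive ones among the first $2n$ markers $\bullet$ of $UwV$. Any $n+1$ consecutive ones include the $n$-th and the $(n+1)$-th, which enclose $0\diamond w\diamond0$. Thus the two markers $\diamond$ of some $\hat\gamma_i$ are matched with those around $w$.

For these two markers, the whole cores coincide. Indeed, $bsb$ begins and ends with $b$. An insertion inside a core would put a $b$ among the $5K$ positions next to the $b$-run where $q$ prescribes the other letter. The part of $W$ between the two cores is therefore $1h(\gamma_i)0$. This proves the claim.

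A word outside $L(\Gamma)$ has no $1$-run longer than $B$. So the claim, with $b=1$ and no insertions, completes the proof of (a).

For (b), let $h(r)=UsV$. We may assume that $r$ has a variable. Suppose that its first occurrence of a variable, say of $x$, is preceded by fewer than $|U|$ letters. Choose $b\in\{0,1\}$ different from the first letter of $h(x)$, and change the image of $x$ to $bsb\,h(x)$. The resulting word $W\in L(r)$ is a $b$-padding of $UsV$. It does not begin with $U$, so it belongs to $L(q)$.

Let $w'\in L(\Gamma)$ be given by the claim. Then
$$|w'|\le\ell+(\ell+3)(\ell+2)\le B.$$
Also, $w'$ has the factor $s$: either the original $s$ is intact, or a copy was inserted inside it. Thus $w'\in F_1$, which contradicts Lemma 9.

So $r$ begins with $U$. To see that it ends with $V$, take the last occurrence of a variable $x$, choose $b$ different from the last letter of $h(x)$, and repeat the argument with the image $h(x)\,bsb$. ∎

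**Theorem 12.** *From $e$ one can compute distinct sets $H_1,\dots,H_m$ of $k$ patterns each with the following properties, where $L=\bigcup_jL(H_j)$.*

(a) *For $J\in A_e$ there are pairwise distinct words $v_J\in L$, computable from $e$ and $J$, with $|v_J|>\varphi_e(J)$ and*
$$L(H_j)=L-\{v_J\mid j\in J\in A_e\}.$$

(b) *If $H$ has at most $k$ patterns and $L(H)=L(H_j)$ for some $j$, then $H\in\{H_1,\dots,H_m\}$.*

**Proof.** Let $C=\{0^i\mid1\le i\le k-2\}$, and put
$$H_j=C\cup\{q,\;Up_jV\},\qquad v_J=Uw_JV.$$
By Lemmas 9 and 10(a), $L(H_j)$ is the disjoint union
$$C\;\cup\;L(q)\;\cup\;UF_1V\;\cup\;\{v_J\mid J\in A_e,\ j\notin J\}.$$
Since each $J$ omits some $j$, part (a) follows.

For (b), note that $01010\in L(\Gamma)$, so $|q|\le|UV|+5$. The words of $F_1$ and the words $w_J$ have length at least 6. Hence, in $L'=L(H_j)-C$, every word outside $L(q)$ is longer than $q$.

A pattern in $H$ that generates a word of $C$ has no variables. Otherwise it would also generate a word of the same length containing $1$, whereas all words of $L'$ are longer than $k$. So $C\subseteq H$, and the at most two remaining patterns generate exactly $L'$. They have length at least $|q|$.

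One of them, $r$, generates $UsV$, which is not in $L(q)$. If $|r|=|q|$, Lemma 3 would give $L(r)\subseteq L(q)$. Thus $|r|>|q|$. The other pattern must then have the same shortest words as $q$, and by Lemma 3 it is $q$.

By Lemma 10(b), $r=Ur'V$. We have $UF_1V\subseteq L'-L(q)$ and $UF_0V\cap L'=\emptyset$. So $r'$ generates all of $F_1$ and nothing in $F_0$. By Lemma 8, $r'=p_i$ for some $i$, and $H=H_i$. ∎

## 5 Learning Unions of Pattern Languages

We can now force every noncrossing shape. To make the learner leave a language, we remove a rare word from some descriptions that it has hardly used. Its earlier conjectures then keep their meaning with high probability. To make it return, we present the removed words.

Successive small changes of a distribution were used to force changes of mind in [17]. Here the choice of descriptions makes the learner return to the very same language.

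**Theorem 13.** *Let $k\ge2$, and let $\mathbf M$ be a randomized $k$-pattern learner that identifies $\mathrm{PAT}_k$ in probability. Let $a_1\dots a_n$ be a noncrossing shape and $\varepsilon>0$. Then there are pairwise distinct languages $L_a\in\mathrm{PAT}_k$, a computable distribution $P$ with support $L_{a_n}$, and times $t_1<\dots<t_n$ such that, on a $P$-random text $T$,*
$$\Pr\big[\,\mathbf M(T[t_i])\text{ generates }L_{a_i}\text{ for all }i\,\big]>1-\varepsilon.$$
*Moreover, if $a_{i+1}$ does not occur in $a_1\dots a_i$, then $L_{a_{i+1}}$ is $L_{a_i}$ with one word removed.*

**Proof.** We may assume $n\ge2$ and $\varepsilon<1$. Choose a rational $\delta>0$ with $n(2n+1)\delta<\varepsilon$ and an even integer $R>2n/\delta$. Put $m=R^{n-1}$.

By the recursion theorem, we may define $\varphi_e$ by a procedure that knows $e$, and hence knows the sets $H_1,\dots,H_m$ and the decidable language $L$ of Theorem 12. For each symbol $a$ introduced so far, the procedure keeps a decidable language $L_a$ and a set $I(a)$ of indices. The sets $I(a)$ partition $\{1,\dots,m\}$.

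Initially $L_{a_1}=L$, $I(a_1)=\{1,\dots,m\}$ and $t_0=0$. Let $P_1$ be a computable distribution with support $L$. For $i=1,\dots,n$ run the following stage.

**Stage $i$**

1. Search for $t_i>t_{i-1}$ such that $\sum_{j\in I(a_i)}\omega_i(j)>1-\delta$. Here $\omega_i(j)$ is the probability that $\mathbf M$ outputs $H_j$ on $t_i$ examples drawn from $P_i$. If $i=n$, stop.

2. If $a_{i+1}$ is a new symbol, do the following.
   - Find $J\subseteq I(a_i)$ of size $R^{n-i-1}$ with $\sum_{j\in J}\sum_{l\le i}\omega_l(j)<\delta$. Remove $J$ from $I(a_i)$ and put $I(a_{i+1})=J$.
   - Define $\varphi_e(J)$ to be a number $N$ such that the words longer than $N$ have total $P_i$-probability less than $\delta/t_i$.
   - Compute $v_J$. Put $L_{a_{i+1}}=L_{a_i}-\{v_J\}$, and let $P_{i+1}$ be $P_i$ conditioned on this set.

3. If $a_{i+1}$ has occurred before, put $P_{i+1}=(1-\delta/t_i)P_i+(\delta/t_i)Q$, where $Q$ is a computable distribution with support $L_{a_{i+1}}$.

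**End stage $i$**

All probabilities involved are computable reals. So a search for one of the strict inequalities succeeds whenever a solution exists. The languages $L_a$ are pairwise distinct, because a new language omits a word $v_J$ that all earlier ones contain. At every stage, for $j\in I(a)$,
$$L_a=L-\{v_J\mid j\in J\text{ and }\varphi_e(J)\text{ has been defined so far}\}.\tag{1}$$

*The support of $P_i$ is $L_{a_i}$.* Step 2 preserves this property. For step 3 we need $L_{a_i}\subseteq L_a$, where $a=a_{i+1}$. Let $p$ be the first position of $a$. We show $L_{a_l}\subseteq L_a$ by induction on $l$, for $p\le l\le i$. This is trivial if $a_l=a$. If $a_l\ne a$ is new at position $l$, then $L_{a_l}\subset L_{a_{l-1}}$. Otherwise the first occurrence of $a_l$ lies after $p$, since the shape has no subsequence $a_l\,a\,a_l\,a$. The induction hypothesis applies to that occurrence.

*Step 2 succeeds.* A symbol introduced at position $p$ receives $R^{n-p}$ indices. It later loses at most $\sum_{p<l\le n}R^{n-l}<R^{n-p}/2$ of them. So no $I(a)$ becomes empty, and in step 2 the set $I(a_i)$ contains $R/2$ disjoint sets of the required size. The numbers $\omega_l(j)$ sum to at most $n$. One of these sets therefore has sum at most $2n/R<\delta$. The sets $J$ chosen at different stages are nonempty proper subsets of $\{1,\dots,m\}$ of different sizes. Thus $\varphi_e$ is well defined and the words $v_J$ exist.

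*Step 1 succeeds.* If it ran forever, $\varphi_e$ would receive no further values. By (1) and Theorem 12, $L_{a_i}$ would belong to $\mathrm{PAT}_k$, and its descriptions would be exactly the $H_j$ with $j\in I(a_i)$. The sum in step 1 would be the learning curve of $\mathbf M$ on $P_i$. This curve tends to 1, a contradiction.

So the procedure stops. By (1) and Theorem 12(a), $L(H_j)=L_a$ for every $j$ in the final set $I(a)$. After step 1 of stage $i$, at most $n$ sets $J$ are removed from $I(a_i)$, each with $\sum_{j\in J}\omega_i(j)<\delta$. Hence, on $t_i$ examples from $P_i$, the learner conjectures $L_{a_i}$ with probability greater than $1-(n+1)\delta$.

Let $P=P_n$. The total variation distance between $P_l$ and $P_{l+1}$ is at most $\delta/t_l$. So the distance between $P_i$ and $P$ is at most $n\delta/t_i$, and the distance between their $t_i$-fold products is at most $n\delta$. Under $P$, the required event at time $t_i$ thus fails with probability at most $(2n+1)\delta$. Summing over $i$ proves the theorem. ∎

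We next show that no other shape can be forced. Our learner compares candidates on an initial segment of $\Sigma^+$, as do the most fitting covers of Ng and Shinohara [22]. We use the lexicographic order because a strict comparison is never reversed when the segment grows.

**Theorem 14.** *For every $k\ge1$, some consistent $k$-pattern learner **TxtEx**-identifies $\mathrm{PAT}_k$ and shows only noncrossing shapes.*

**Proof.** Fix a computable list of $\Sigma^+$. Also fix a computable list $G_0,G_1,\dots$ of all sets of at most $k$ patterns, with $L(G_0)=\Sigma^+$. On input $\sigma$, the *candidates* are the $i\le|\sigma|$ with $\mathrm{content}(\sigma)\subseteq L(G_i)$. Compare their characteristic strings on the first $|\sigma|$ words. Output $G_i$ for the candidate with the lexicographically least string, taking the least $i$ in case of a tie.

Consider a text for $L\in\mathrm{PAT}_k$. Once the finite set of Lemma 4 has appeared, all candidates generate supersets of $L$. None of them has a smaller characteristic string than $L$. The least index of $L$ eventually becomes a candidate, and the finitely many smaller indices are eventually distinguished from it. So the learner converges to that index.

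Suppose the learner conjectures $A,A',A,A'$, with $A\ne A'$, on increasing initial parts $\sigma_1,\dots,\sigma_4$ of a text. Let $i_1$ and $i_2$ be the indices chosen on $\sigma_1$ and $\sigma_2$. By consistency, $\mathrm{content}(\sigma_3)\subseteq A\cap A'$. Thus $i_1$ is a candidate on $\sigma_2$, and $i_2$ is a candidate on $\sigma_3$.

It follows that, lexicographically, $A'\le A$ on the first $|\sigma_2|$ words and $A\le A'$ on the first $|\sigma_3|$ words. So the two languages agree on the first $|\sigma_2|$ words, and therefore $i_2<i_1$. But then $i_2$ was a candidate on $\sigma_1$ and was preferred to $i_1$ there, a contradiction. ∎

Together these give our main result.

**Theorem 15.** *Let $k\ge2$. The following are equivalent for a shape.*

(a) *Every $k$-pattern learner that **TxtEx**-identifies $\mathrm{PAT}_k$ shows it on some text for a member of $\mathrm{PAT}_k$.*

(b) *The same holds with **TxtBc** in place of **TxtEx**.*

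(c) *The shape is noncrossing.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Theorem 14. Assume (c). A **TxtBc**-learner identifies in probability, so Theorem 13 applies with $\varepsilon=1/2$. With positive probability, the random sequence is a text for $L_{a_n}$ on which the learner shows the shape. ∎

The shapes $ab_1ab_2\dots ab_na$ and $ab_1ab_2\dots ab_n$ are noncrossing. For these shapes, Theorem 13 gives $L_{b_i}\subset L_a$. We obtain two corollaries.

**Corollary 16.** *Let $k\ge2$ and $n\ge1$. Every $k$-pattern learner that **TxtBc**-identifies $\mathrm{PAT}_k$ returns $n$ times to the correct language on some text for the class. On another such text it returns $n$ times to one overgeneralizing conjecture. Of the six restrictions in Definition 5, only (f) can be met.*

**Corollary 17.** *Let $k\ge2$, $n\ge1$ and $\varepsilon>0$. Every randomized $k$-pattern learner that identifies $\mathrm{PAT}_k$ in probability has a learning curve, on a computable distribution with support in $\mathrm{PAT}_k$, that falls from above $1-\varepsilon$ to below $\varepsilon$ at least $n$ times.*

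The next observation shows that three features of the task are each needed: the unions, the form of the conjectures, and the computability of the learner.

**Proposition 18.** *A decisive learner that converges to a correct conjecture exists*

(a) *for $\mathrm{PAT}_1$, with patterns as conjectures;*

(b) *for $\mathrm{PAT}_k$, with arbitrary grammars as conjectures;*

(c) *for $\mathrm{PAT}_k$, with sets of at most $k$ patterns as conjectures, if it need not be computable.*

*The learning curves of these learners are nondecreasing on all distributions with support in the class.*

**Proof.** A consistent learner that changes its conjecture only when the data contradict it is decisive. Angluin [1,2] gives such a learner for (a). Part (b) follows from Theorem 14 and the theorem of [10] that consistent **TxtEx**-learners can be made decisive.

For (c), whenever a new conjecture is needed, choose an inclusion-minimal member of $\mathrm{PAT}_k$ containing the data. Keep it until it is contradicted. A minimal member exists because patterns longer than all the data can be discarded. By minimality, every wrong conjecture is eventually contradicted. By Lemma 4, every sufficiently late choice is correct.

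A successful decisive learner never leaves the correct language, which gives the last statement. ∎

## 6 Vacillatory Learning

From now on, conjectures are arbitrary grammars. Vacillation among three grammars can make U-shapes necessary even for behaviourally correct learners [9]. In [10] it is asked whether this remains so when the vacillatory learner never returns to overgeneralizing conjectures. We show that it does not, however many grammars are allowed. As in [4], we spoil a conjecture when it is found to be unsafe.

**Theorem 19.** $\mathbf{OGDFex}_*\subseteq\mathbf{NUShBc}$.

**Proof.** Let $\mathbf M$ witness $\mathcal L\in\mathbf{OGDFex}_*$. Fix an r.e. set $Z$ such that $Z\cup X\notin\mathcal L$ for every finite $X$. If $\mathcal N\notin\mathcal L$, take $Z=\mathcal N$. Otherwise take the content of a locking sequence for $\mathcal N$, that is, a sequence on all of whose extensions $\mathbf M$ conjectures $\mathcal N$. Such a sequence exists by [5].

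Let $o(\sigma)$ be the sequence of grammars output by $\mathbf M$ on the initial parts of $\sigma$, including $\sigma$ itself. Let $G(\sigma)$ be the set of $i$ such that $ui$ is a subsequence of $o(\sigma)$ whenever $u$ is a subsequence of $o(\sigma)$ of length $0$, $1$ or $2$. This is a finite set, computable from $\sigma$. Call $\sigma$ *closed on* $X$ if $\mathbf M(\sigma\rho)\in G(\sigma)$ for all nonempty $\rho$ with $\mathrm{content}(\rho)\subseteq X$.

**Claim 20.** *If $\mathrm{content}(\sigma)\subseteq L\in\mathcal L$ and $\sigma$ is closed on $L$, then $G(\sigma)$ contains a grammar for $L$ and none for a proper superset of $L$.*

**Proof.** Extending $\sigma$ to a text for $L$ yields a grammar $j\in G(\sigma)$ for $L$. For every $i\in G(\sigma)$, the sequence $iji$ is a subsequence of $o(\sigma)$. So $W_i\supset L$ would give a return to an overgeneralizing conjecture. This proves the claim.

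Let $T$ be a text for $L\in\mathcal L$, and let $\sigma_0$ be empty. Given $\sigma_n$, look for a nonempty $\rho$ with
$$|\rho|\le n,\qquad \mathrm{content}(\rho)\subseteq\mathrm{content}(T[n]),\qquad \mathbf M(\sigma_n\rho)\notin G(\sigma_n).$$
Put $\sigma_{n+1}=\sigma_n\rho\,T[n]$ for the first such $\rho$, and $\sigma_{n+1}=\sigma_n$ if there is none.

Each change gives $o(\sigma_n)$ a new subsequence of length at most 3. Infinitely many changes would thus produce a text for $L$ on which $\mathbf M$ outputs infinitely many grammars. Hence $\sigma_n$ is eventually constant, and its final value is closed on $L$.

On $T[n]$, put $\sigma=\sigma_n$ and $D=\mathrm{content}(T[n])$. The new learner outputs a grammar for the set $X$ that starts as $D$ and is enumerated as follows.

**Step $t$**

1. If $\mathbf M(\sigma\rho)\notin G(\sigma)$ for some nonempty $\rho$ of length at most $t$ with content in the current $X$, enumerate $Z$ and take no further steps.
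2. Otherwise let $G_t=\{i\in G(\sigma)\mid D\subseteq W_{i,t}\}$. If $G_t\ne\emptyset$, put $I_t=\bigcap_{i\in G_t}W_{i,t}$. If $I_t$ contains $X$ and at least two further numbers, add the least element of $I_t-X$ to $X$.

**Claim 21.** *$X=L$ if and only if both of the following hold.*

(I) *$\sigma$ is closed on $L$.*

(II) *Either $D=L$, or $L$ is infinite and $W_i=L$ for every $i\in G(\sigma)$ with $D\subseteq W_i$.*

**Proof.** Assume (I) and (II). Every member of every $G_t$ is a grammar for $L$; when $D=L$ this follows from Claim 20. So $X$ stays inside $L$, and clause 1 never applies. If $D=L$, we are done. Otherwise $G_t$ is eventually constant and nonempty, and from then on $I_t$ increases to the infinite set $L$. Clause 2 therefore adds infinitely many elements. It always adds the least available one, so $X=L$.

Conversely, assume $X=L$. By the choice of $Z$, clause 1 never applies, so (I) holds. Suppose $L$ is finite and $D\ne L$. At the last addition we have $L\subset I_t\subseteq W_i$ for some $i\in G(\sigma)$, contrary to Claim 20. Suppose instead that $L$ is infinite. Every $i\in G(\sigma)$ with $D\subseteq W_i$ belongs to $G_t$ at almost all additions. Hence $L\subseteq W_i$, and Claim 20 gives $W_i=L$. This proves the claim.

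Once (I) holds, $\sigma_n$ never changes again, and (II) is preserved as $D$ grows. So the new learner never leaves a correct conjecture. Condition (I) eventually holds. So does (II), since by Claim 20 each wrong grammar in the final $G(\sigma)$ misses an element of $L$. ∎

## 7 Consistency

A behaviourally correct learner can be made consistent by adding the data to its conjectures. Consistency can also be achieved together with non U-shapedness [10] and several other restrictions [18]. The remaining two questions of [10] ask whether it can be achieved together with **Dec** or **WrD**. One class gives a negative answer to both.

**Theorem 22.** $\mathbf{DecBc}\not\subseteq\mathbf{ConsWrDBc}$.

**Proof.** Let $\mathbf M_0,\mathbf M_1,\dots$ list all partial computable learners, and let $C_j=\{\langle j,x\rangle\mid x\in\mathcal N\}$. For a finite set $D$, let $\rho_D$ list $D$ in increasing order.

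Uniformly in $j$ we enumerate a set $Q_j\subseteq C_j$. The construction *bans* some numbers from $Q_j$, and at times it *declares* a finite subset of $Q_j$. A declaration ends when the construction leaves the substep that made it. Initially $Q_j=\{\langle j,1\rangle\}$, the sequence $\sigma_0$ consists of $\langle j,1\rangle$, and $\langle j,0\rangle$ is banned.

**Stage $n$**

1. Keep adding new unbanned elements of $C_j$ to $Q_j$. In parallel, search for a proper extension $\tau$ of $\sigma_n$ such that $\mathrm{content}(\tau)\subseteq Q_j$ and the enumeration of $W_{\mathbf M_j(\tau)}$ produces a proper superset of $\mathrm{content}(\tau)$. When one is found, stop adding elements and go to step 2.

2. Continue to enumerate $W_{\mathbf M_j(\tau)}$, and let $D$ be the part found so far. Whenever $D$ grows, restart step 2.

   (a) If $D\not\subseteq Q_j$, ban an element of $D-Q_j$. Extend $\tau$ to a sequence $\sigma_{n+1}$ whose content is the current $Q_j$, and go to stage $n+1$.

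   (b) Otherwise declare $\mathrm{content}(\tau)$, and search for an $i$ with $W_{\mathbf M_j(\tau\#^i\rho_D)}\not\subseteq D$.

   (c) If such an $i$ is found, declare $D$ and wait.

**End stage $n$**

If some declaration lasts forever, let $L_j$ be the declared set. Otherwise let $L_j=Q_j$. Put $\mathcal L=\{C_j,L_j\mid j\in\mathcal N\}$.

We first show $\mathcal L\in\mathbf{DecBc}$. Define uniformly r.e. sets $E_{j,t}$ as follows. If no declaration is in force at time $t$ of the construction, enumerate $Q_j$. Otherwise enumerate the declared set, and enumerate all of $Q_j$ if that declaration ever ends. Then $E_{j,t}$ equals $Q_j$ up to some time and $L_j$ afterwards.

On input $\sigma$, the learner conjectures $\emptyset$ until a datum reveals $j$. It then conjectures $E_{j,|\sigma|}$, unless $\langle j,0\rangle$ has appeared, in which case it conjectures $C_j$. This learner identifies $\mathcal L$. It is decisive, since its conjectures follow the order $\emptyset,Q_j,L_j,C_j$, and only the middle two of these sets can coincide.

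Now suppose that $\mathbf M_j$ witnesses $\mathcal L\in\mathbf{ConsWrDBc}$. Since $C_j\in\mathcal L$, it is defined and consistent on all sequences over $C_j$.

*Case 1: There are infinitely many stages.* Then $\bigcup_n\sigma_n$ is a text for $Q_j=L_j$. Infinitely many conjectures on this text contain a banned number, a contradiction.

*Case 2: Step 1 of stage $n$ never ends.* Then $L_j=Q_j$ is infinite. The learner conjectures it on no proper extension of $\sigma_n$ within $L_j$, a contradiction.

Otherwise some stage remains in step 2. Then $Q_j$ is finite, so there are finitely many restarts, and the final value of $D$ is $W_{\mathbf M_j(\tau)}$.

*Case 3: The construction stays in (b).* Then $L_j=\mathrm{content}(\tau)\ne D$. For large $i$, the learner conjectures $L_j$ on $\tau\#^i$. Its conjecture on $\tau\#^i\rho_D$ is contained in $D$, because the search fails. By consistency this conjecture equals $D$.

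*Case 4: The construction stays in (c).* Then $L_j=D$. The learner conjectures a set other than $D$ on $\tau\#^i\rho_D$, and it conjectures $D$ after sufficiently many further pauses.

In Cases 3 and 4 the learner returns to the finite set $D$ on an initial part of a text for $C_j$. This is a return to a wrong conjecture, a contradiction. ∎

Every decisive learner is decisive on wrong conjectures, so both answers follow.

**Corollary 23.** $\mathbf{ConsDecBc}\subset\mathbf{DecBc}$ *and* $\mathbf{ConsWrDBc}\subset\mathbf{WrDBc}$.

## 8 Summary and Open Problems

For $k\ge2$, the shapes that no $k$-pattern learner for $\mathrm{PAT}_k$ can avoid are exactly the noncrossing ones. The table compares this with the general results on explanatory learning.

| Behaviour | Needed for some class, with arbitrary grammars [4,10] | Needed for $\mathrm{PAT}_k$, with $k$ patterns |
|---|---|---|
| Some return | yes | yes |
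| Return to a wrong conjecture | yes | yes |
| U-shape | no | yes |
| Return to an overinclusive conjecture | no | yes |
| Return to an overgeneralizing conjecture | no | yes |
| Inverted U | no | no |

The class $\mathrm{PAT}_k$ is fixed in advance. The languages and distributions that force a given shape depend on the learner, and our construction makes their patterns very long. We make no claim about typical targets.

Two questions remain.

(a) Are U-shapes still necessary for $\mathrm{PAT}_2$ if the learner may conjecture three patterns, or any finite number of them?

(b) Does Theorem 15 have an analogue for context-free grammars with a bounded number of rules?

## References

[1] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.

[2] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

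[3] D. Angluin. Identifying languages from stochastic examples. Technical Report YALEU/DCS/RR-614, Yale University, 1988.

[4] G. Baliga, J. Case, W. Merkle, F. Stephan and R. Wiehagen. When unlearning helps. *Information and Computation*, 206:694–709, 2008.

[5] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[6] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer. Monotone learning. In *Conference on Learning Theory*, 2022. arXiv:2202.05246.

[7] J. Bremer and D. D. Freydenberger. Inclusion problems for patterns with a bounded number of variables. *Information and Computation*, 220–221:15–43, 2012.

[8] L. Carlucci and J. Case. On the necessity of U-shaped learning. *Topics in Cognitive Science*, 5:56–88, 2013.

[9] L. Carlucci, J. Case, S. Jain and F. Stephan. Non-U-shaped vacillatory and team learning. *Journal of Computer and System Sciences*, 74:409–430, 2008.

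[10] L. Carlucci, S. Jain, E. Kinber and F. Stephan. Variations on U-shaped learning. *Information and Computation*, 204:1264–1294, 2006. The three questions are cited from Section 8 of the preprint.

[11] J. H. Conway. Unpredictable iterations. In *Proceedings of the Number Theory Conference*, pages 49–52. University of Colorado, Boulder, 1972.

[12] D. D. Freydenberger and D. Reidenbach. Bad news on decision problems for patterns. *Information and Computation*, 208:83–96, 2010.

[13] M. Fulk, S. Jain and D. Osherson. Open problems in systems that learn. *Journal of Computer and System Sciences*, 49:589–604, 1994.

[14] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[15] S. Jain, F. Stephan and N. Ye. Prescribed learning of indexed families. *Fundamenta Informaticae*, 83:159–175, 2008.

[16] T. Jiang, A. Salomaa, K. Salomaa and S. Yu. Decision problems for patterns. *Journal of Computer and System Sciences*, 50:53–63, 1995.

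[17] K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. In *Uncertainty in Artificial Intelligence*, 2010.

[18] T. Kötzing, M. Schirneck and K. Seidel. Normal forms in semantic language identification. In *Algorithmic Learning Theory*, PMLR 76:493–516, 2017.

[19] G. Marcus, S. Pinker, M. Ullman, M. Hollander, T. Rosen and F. Xu. *Overregularization in Language Acquisition*. University of Chicago Press, 1992.

[20] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[21] T. Motoki, T. Shinohara and K. Wright. The correct definition of finite elasticity: corrigendum to identification of unions. In *Workshop on Computational Learning Theory*, page 375, 1991.

[22] Y. K. Ng and T. Shinohara. Inferring unions of the pattern languages by the most fitting covers. In *Algorithmic Learning Theory*, 2005.

[23] T. Shinohara. Inferring unions of two pattern languages. *Bulletin of Informatics and Cybernetics*, 20:83–88, 1983.

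[24] S. Strauss and R. Stavy, editors. *U-Shaped Behavioral Growth*. Academic Press, 1982.

[25] K. Wright. Identification of unions of languages drawn from an identifiable class. In *Workshop on Computational Learning Theory*, pages 328–333, 1989.
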